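\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}

\DeclareMathOperator{\Exp}{{\mathbb E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ord}{ord}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ket}[1]{\left| #1 \right\rangle}
\newcommand{\bra}[1]{\left\langle #1 \right|}
\newcommand{\rgen}{R_{\rm sat}^{\rm gen}}
\newcommand{\calA}{{\cal A}}
\newcommand{\calE}{{\cal E}}
\newcommand{\calP}{{\cal P}}
\newcommand{\calR}{{\cal R}}

\begin{document}

\title{An entangled phase of random quantum $k$-SAT for every $k \ge 6$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random quantum $k$-SAT formula, with $n$ qubits and $\alpha n$ rank-one clauses, has a satisfying product state only as long as its clauses can be matched to distinct qubits. We prove that for every $k \ge 6$, these formulas remain satisfiable with high probability on an interval of densities above the matching threshold. On this interval all satisfying states are entangled. Such a phase had been established for $k \ge 13$ using the quantum Lov\'asz local lemma, and predicted for $k \ge 7$ from Shearer's form of that lemma. We use a different mechanism, which also covers $k=6$. At the matching threshold, the product solutions outnumber the dimension of the space they span by an exponential factor, and we show that this forces the formula to survive a linear number of further clauses. We do not compute the length of the interval, and we do not settle the cases $3 \le k \le 5$.
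\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance of quantum $k$-SAT~\cite{bravyi} is a $k$-uniform hypergraph $G$ on $n$ qubits, together with a forbidden vector $\ket{v_e} \in (\C^2)^{\otimes e}$ for each edge, or \emph{clause}, $e$. A nonzero state $\ket{\psi}$ is \emph{satisfying} if each $\bra{v_e}$, applied to the qubits of $e$, annihilates it. For fixed $G$, the dimension of the satisfying subspace takes its minimum value $\rgen(G)$ for almost all choices of the forbidden vectors~\cite{lmss}. We call $G$ \emph{satisfiable} if $\rgen(G)>0$, that is, if every choice of forbidden vectors admits a satisfying state.

In a random formula, each of $m=\alpha n$ clauses is an independent, uniformly random $k$-set with a uniformly random forbidden vector. Its product solutions are well understood. A \emph{covering} of $G$ is a one-to-one map $M$ from clauses to qubits with $M(e) \in e$ for all $e$. A generic instance has a satisfying product state if and only if it has a covering~\cite{llmss,lee}. Random hypergraphs have coverings up to a sharp threshold $\alpha^*_k<1$, familiar from cuckoo hashing~\cite{cuckoo,bls}. It increases with $k$, and
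\[
\alpha^*_3 \approx 0.918 \, , \qquad \alpha^*_6 \approx 0.99738 \, .
\]

The satisfiability threshold itself is much less well understood. Bravyi, Moore, and Russell~\cite{bmr} bounded it above by about $0.573 \cdot 2^k$, and Ravelomanana~\cite{ravelomanana} recently improved this to $O(2^k/k)$. The former authors asked whether there is a range of densities in which satisfying states exist, but all of them are entangled. Laumann et al.~\cite{llmss} asked for which $k$ this happens.

Ambainis, Kempe, and Sattath~\cite{aks} proved a quantum Lov\'asz local lemma, and deduced that random formulas are satisfiable for $\alpha \le 2^k/(12 \e k^2)$. This exceeds $\alpha_k^*$ for $k \ge 13$. Sattath, Morampudi, Laumann, and Moessner~\cite{smlm} extended Shearer's optimal form of the local lemma to the quantum case, and a non-rigorous calculation based on it lowers this to $k \ge 7$. Lee et al.~\cite{lee} list $3 \le k \le 6$ as open.

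There is a reason why that approach stops at $7$. Shearer's condition is the best one that depends only on the relative ranks of the clauses and on which of them overlap~\cite{hlsz}. On the $6$-regular $6$-uniform hypertree, which corresponds to $\alpha=1$, it requires relative rank at most $5^4/6^6 \approx 0.0134$, and this is less than $2^{-6}$. To go further, one should use the fact that the particles are qubits. In this paper we do so, and prove the following.

\begin{theorem}
\label{thm:main}
For each $k \ge 6$ there is an $\epsilon_k>0$ such that, if $\alpha<\alpha_k^*+\epsilon_k$, a random $k$-uniform hypergraph with $n$ vertices and $\alpha n$ edges is satisfiable with high probability. In particular, if $\alpha_k^*<\alpha<\alpha_k^*+\epsilon_k$, then with high probability a random quantum $k$-SAT formula has satisfying states, and none of them is a product state.
\end{theorem}

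Each covering gives rise to a product solution, and Laumann et al.~\cite{llmss} noticed that in a dense hypergraph these can be too numerous to be linearly independent. Our starting point is that this redundancy has consequences. The multilinear functions on the set of product solutions form a space of dimension at most $2^n$, while polynomials of higher degree can tell all the solutions apart. So if there are many more than $2^n$ solutions, the dimension must grow as we raise the degree. We show that it can grow only if many qubits are \emph{free}, in the sense that they can be set to arbitrary states at once. Free qubits can then be spent on new clauses.

Section~\ref{sec:free} sets up this argument. In Section~\ref{sec:count} we count coverings at density $\alpha_k^*$. In Section~\ref{sec:growth} we combine this count with a Pl\"unnecke inequality to show that most of a random set of qubits is free. Section~\ref{sec:exceptions} removes the exceptions, and Section~\ref{sec:proof} completes the proof.

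\section{Free qubits}
\label{sec:free}

Say that a set $W$ of qubits is \emph{free} in $G$ if, for all forbidden vectors and every product state $\ket{\chi}$ on $W$, there is a satisfying state of the form $\ket{\chi} \otimes \ket{\psi'}$. Here $\ket{\psi'}$ may be entangled. Subsets of free sets are free, and $\emptyset$ is free if and only if $G$ is satisfiable.

\begin{lemma}
\label{lem:absorb}
Let $k \ge 6$, let $W$ be free in $G$, and let $e$ be a new clause containing a set $W' \subseteq W$ of size $k-2$. Then $W \setminus W'$ is free in $G+e$.
\end{lemma}

\begin{proof}
Contracting $\bra{v_e}$ with a state on $W'$ leaves a covector on two qubits. Its vanishing imposes $4$ linear conditions. The product states on $W'$ form a projective variety of dimension $k-2 \ge 4$, so one of them meets these conditions. It satisfies $e$ regardless of the other qubits, and we can combine it with any product state on $W \setminus W'$.
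\end{proof}

\subsection{Raising the degree}

Give each qubit $v$ a variable $t_v$, and identify a basis state with the product of the $t_v$ over the qubits set to $1$. Then $\bra{v_e}$ becomes a multilinear polynomial $f_e$ in the variables of $e$, and a state becomes a linear functional on multilinear polynomials. It satisfies $e$ if it vanishes on $f_e g$ for every multilinear $g$ in the variables outside $e$.

Let the coefficients of the $f_e$ be indeterminates, and let $K$ be the field they generate over $\Q$. Let $I$ be the ideal of $K[t_1,\ldots,t_n]$ generated by the $f_e$, and let $\calR$ be the quotient ring. For $\vec{d}=(d_1,\ldots,d_n)$, let $\calP_{\vec d}$ be the space of polynomials of degree at most $d_v$ in each $t_v$, and let $\calA_{\vec d}$ be its image in $\calR$. Dimensions of these spaces are taken over $K$. Each generic clause multiplies $\rgen$ by at most $1-2^{-k}$~\cite{lmss,bmr}, so
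\begin{equation}
\label{eq:first}
\dim \calA_{\vec 1} \le \rgen(G) \le 2^n (1-2^{-k})^m \, .
\end{equation}

\begin{lemma}
\label{lem:span}
For $\vec d \ge \vec 1$, let $\vec d|W$ be the vector equal to $\vec d$ on $W$ and to $1$ elsewhere. Then
\[
\calA_{\vec d} = \sum_{W \text{\rm\ free}} \calA_{\vec d|W} \, .
\]
\end{lemma}

\begin{proof}
We use induction on $\sum_v d_v$. Let $W=\{v \mid d_v>1\}$. If $W$ is free, there is nothing to prove. If not, then after a change of basis on each qubit, there are forbidden vectors for which no satisfying state has every qubit of $W$ in the state $\ket{1}$.

Write $\vec d-w$ for $\vec d$ with its $w$th entry lowered by one. The states with every qubit of $W$ in the state $\ket{1}$ are the functionals that vanish on $\sum_{w \in W} \calP_{\vec 1-w}$. Hence this sum and the polynomials $f_e g$ together span all multilinear polynomials. This says that some minor is nonzero, so it also holds for indeterminate coefficients:
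\[
\calP_{\vec 1} \subseteq I + \sum_{w \in W} \calP_{\vec 1-w} \, .
\]
A monomial in $\calP_{\vec d}$ either lies in some $\calP_{\vec d-w}$ with $w \in W$, or is $\prod_v t_v^{d_v-1}$ times a multilinear monomial. Thus $\calA_{\vec d}=\sum_{w \in W} \calA_{\vec d-w}$, and we apply the induction hypothesis to each term.
\end{proof}

\subsection{Solutions from coverings}
\label{sec:lift}

As in~\cite{llmss}, we obtain product solutions by perturbing separable clauses. Give the clauses distinct negative integer labels $a_e$, let $\xi$ be a formal variable, and set
\[
f_e = \prod_{v \in e} (t_v-a_e) + \xi g_e \, ,
\]
where the $g_e$ are multilinear with algebraically independent complex coefficients. This embeds $K$ in the field $\C((\xi))$ of Laurent series.

A \emph{configuration} $\sigma$ consists of a covering $M$ and a positive integer $\sigma_v$ for each qubit $v$ that $M$ leaves unused. If $v=M(e)$ we write $\sigma_v=a_e$. Set $t_v=\sigma_v$ at the unused qubits, and write the equation $f_e=0$ as
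\begin{equation}
\label{eq:lift}
t_{M(e)} = a_e-\xi\,\Gamma_e(t) \, , \quad \text{where} \quad
\Gamma_e(t) = \frac{g_e(t)}{\prod_{w \in e \setminus M(e)} (t_w-a_e)} \, .
\end{equation}
The denominators are nonzero at $\sigma$. Iterating~\eqref{eq:lift} therefore gives a solution $t(\sigma)$ in power series, with $t(\sigma) \equiv \sigma \pmod{\xi}$.

Linear relations in $\calR$ hold at every $t(\sigma)$. So $\dim \calA_{\vec d}$ is at least the rank of any matrix obtained by evaluating, at these points, polynomials over $\C((\xi))$ with degrees at most $\vec d$.

It also follows that $\calR \ne 0$ whenever $G$ has a covering. In that case \emph{$\calR$ is an integral domain}. Indeed, solving each equation $f_e=0$ for its constant coefficient shows that $\calR$ is a localization of a polynomial ring over $\Q$.

\subsection{The regular case}

The following example is not needed later, but it shows the mechanism in its simplest form. These hypergraphs have $m=n$, so a covering leaves no qubit to spare.

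\begin{prop}
\label{prop:regular}
Every $5$-regular $5$-uniform hypergraph on $n$ vertices has a free set of size greater than $0.003n$.
\end{prop}

\begin{proof}
By Schrijver's bound on perfect matchings in regular bipartite graphs~\cite{schrijver}, there are at least $(4^4/5^3)^n=2.048^n$ coverings. Each $\sigma_v$ takes at most five values. By Lagrange interpolation, each covering has a polynomial of degree at most $4$ in each variable which, modulo $\xi$, is $1$ at its solution and $0$ at the others. Lemma~\ref{lem:span} then gives
\[
2.048^n \le \dim \calA_{(4,\ldots,4)} \le 2^n \sum_{W \text{ free}} (5/2)^{|W|} \, .
\]
If all free sets had size at most $cn$, the sum would be at most $(5\e/2c)^{cn}$. For $c=0.003$ this is less than $1.024^n$.
\end{proof}

\section{Counting coverings}
\label{sec:count}

Since~\cite{aks} covers $k \ge 13$, we assume from now on that $6 \le k \le 12$. We write $\alpha=\alpha_k^*$, so that $0.9973<\alpha<1$. Let $G$ be a random hypergraph whose number of clauses is Poisson with mean $\alpha n$. Set
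\[
s=\begin{cases} 0.6775 & \text{if } k=6 \\ 0.7 & \text{if } k \ge 7 \, . \end{cases}
\]

\begin{lemma}
\label{lem:count}
For each sufficiently small $\beta>0$, with high probability we can remove at most $\beta n$ clauses from $G$ to obtain a hypergraph $G_0$ with at least $\e^{(s+0.0105)n}$ coverings and with $\rgen(G_0) \le \e^{sn}$.
\end{lemma}

We need some known facts about matchings. For $0<\delta<1$, let $Z(\delta)$ be the sum, over all partial matchings of clauses to their qubits, of $\delta$ raised to the number of unmatched clauses. The belief propagation equations for this sum are
\[
p_{v \to e} = \Big( 1+\sum_{e' \ni v,\, e' \ne e} y_{e' \to v} \Big)^{-1} , \qquad
y_{e \to v} = \Big( \delta+\sum_{u \in e \setminus v} p_{u \to e} \Big)^{-1} .
\]
They define a contraction of the vector $\ln y$ in the maximum norm, so their solution is unique and is determined locally. Lelarge~\cite{lelarge}, extending work of Schrijver and Gurvits, showed that on any bipartite graph the Bethe approximation is a lower bound:
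\begin{equation}
\label{eq:bethe}
\ln Z(\delta) \ge \sum_v \ln \Big( 1+\sum_{e \ni v} y_{e \to v} \Big)
+ \sum_e \ln \Big( \delta+\sum_{v \in e} p_{v \to e} \Big)
- \sum_{e} \sum_{v \in e} \ln (1+p_{v \to e} \,y_{e \to v}) \, .
\end{equation}
On $G$, the messages converge in distribution to random variables satisfying
\begin{equation}
\label{eq:rde}
1/p = 1+y_1+\cdots+y_N \, , \qquad 1/y=\delta+S_{k-1} \, .
\end{equation}
Here $N$ is Poisson with mean $k\alpha$, the $y_i$ are independent copies of $y$, and $S_j$ is a sum of $j$ independent copies of $p$.

Let $b(z)=1-k(1-z)^{k-1}+(k-1)(1-z)^k$. Bordenave, Lelarge, and Salez~\cite{bls} showed that as $\delta \to 0$, the mean $\Exp p$ tends to the limiting fraction of qubits missed by a maximum matching. They also showed that this fraction is the maximum of $\e^{-k\alpha(1-z)^{k-1}}-\alpha b(z)$ over $z \in [0,1]$. At densities $a \le \alpha_k^*$ the fraction is $1-a$. Hence $\Exp p \to 1-\alpha$, and
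\begin{equation}
\label{eq:hall}
w_a(z) := \e^{-ka(1-z)^{k-1}} \le 1-a+a\,b(z) \quad \text{for all } a \in [0,\alpha] \text{ and } z \in [0,1] \, .
\end{equation}

Rather than solving~\eqref{eq:rde}, we bound the slope of the Laplace transform of $p$.

\begin{lemma}
\label{lem:slope}
For $x>0$, let $z=z(x)=1-\Exp \e^{-xp}$ and $a=\alpha\e^{-\delta x}$. Then
\[
\frac{z-w_a(z)}{1.05} \le x z'(x) \le (1-z) \ln \frac{1}{1-z} \, .
\]
\end{lemma}

\begin{proof}
Write $\tau=xp$, so that $xz'(x)=\Exp [\tau \e^{-\tau}]$. The upper bound is Jensen's inequality for the concave function $-u \ln u$.

For the lower bound, put $\mu_i=py_i$, so that $\sum_i \mu_i \le 1$, and let $\Pi=\prod_{i=1}^N (1-\e^{-\tau/\mu_i})$. Since $\tau/\mu_i=x/y_i$ and $N$ is Poisson, $\Exp \Pi=\exp(-k\alpha \Exp \e^{-x/y})=w_a(z)$. It therefore suffices to show that
\[
1-\e^{-\tau}-\Pi \le 1.05\, \tau \e^{-\tau} \, .
\]
If $\tau \le 0.09$, this holds because $\e^\tau-1 \le 1.05\tau$. If $\tau \ge 1$, then $\e^{-\tau/\mu_i} \le \mu_i \e^{-\tau}$, so $\Pi \ge 1-\e^{-\tau}$. In between, the inequality $-u \ln (1-\e^{-u}) \le (\ln 2)^2<0.481$ gives
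\[
\Pi \ge \e^{-0.481/\tau} \ge \tau^2/2 \ge 1-\e^{-\tau}-\tau\e^{-\tau} \, .
\]
The middle inequality holds at $\tau=0.09$ and $\tau=1$, and hence between them, since $\tau^{-2}\e^{-0.481/\tau}$ first increases and then decreases.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
By local convergence, the right-hand side of~\eqref{eq:bethe} divided by $n$ converges in probability to
\[
\Phi=-\Exp \ln p+k\alpha \Exp \ln (\delta+S_{k-1})-(k-1)\alpha \Exp \ln (\delta+S_k) \, .
\]
Using $\ln u=\int_0^\infty (\e^{-x}-\e^{-xu}) \dd x/x$, and with $z$ and $a$ as in Lemma~\ref{lem:slope}, this is
\[
\Phi=\int_0^\infty \big( \Theta_a(z)-(1-\alpha)\e^{-x} \big) \frac{\dd x}{x} \, ,
\quad \text{where} \quad \Theta_a(z)=1-z-a(1-b(z)) \, .
\]
The function $b(z)-z$ changes sign once in $(0,1)$, from negative to positive, at a point between $1/66$ and $0.084$. Moreover, $\Theta_a(z)$ is at least $1-\alpha-z$ and at least $b(z)-z$, and these two are never both positive. Writing $(\cdot)_+$ for the positive part, we get
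\[
\Theta_a(z) \ge (1-\alpha-z)_+ + (b(z)-z)_+ - (-\Theta_a(z))_+ \, .
\]
We integrate the three terms in turn.

\paragraph{The first term} For small $\delta$ we have $z \le x \Exp p \le 1.05(1-\alpha)x$. So, with $\gamma_{\rm E}$ denoting Euler's constant,
\[
\int_0^\infty \big( (1-\alpha-z)_+-(1-\alpha)\e^{-x} \big) \frac{\dd x}{x}
\ge (1-\alpha)(\gamma_{\rm E}-1-\ln 1.05) > -0.0015 \, .
\]

\paragraph{The second term} Change variables from $x$ to $z$, and use the upper bound $\ell(z)=-(1-z)\ln(1-z)$ of Lemma~\ref{lem:slope}. Since $\ell(z) \le z$,
\[
\int_0^\infty (b(z)-z)_+ \frac{\dd x}{x}
\ge \int_0^1 \frac{b(z)-z}{\ell(z)} \dd z + \int_0^1 \frac{(z-b(z))_+}{z} \dd z \, .
\]
Substituting $1-z=\e^{-u}$ shows that the first integral on the right is $k \ln (k-1)-(k-1) \ln k$. This exceeds $0.866$ for $k \ge 7$, and $0.6978$ for $k=6$. For $k=6$ we have $b(z)=15z^2-40z^3+45z^4-24z^5+5z^6$, and the range $z \le 0.08$ contributes more than $0.0383$ to the second integral.

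\paragraph{The third term} Suppose that a function $r$ with values in $[0,1]$ satisfies
\begin{equation}
\label{eq:r}
\Theta_a(z)+r(z)\,(z-w_a(z)) \ge 0 \quad \text{for all } a \in [0,\alpha] \text{ and } z \in [0,1] \, .
\end{equation}
Then the lower bound of Lemma~\ref{lem:slope} gives $\int_0^\infty (-\Theta_a)_+ \dd x/x \le 1.05 \int_0^1 r(z) \dd z$. By~\eqref{eq:hall} the value $r(z)=1$ is always allowed, and for $z \ge 0.084$ so is $r(z)=0$. For $k \ge 7$ this bounds the third term by $0.089$.

For $k=6$ we take $r(z)=\min\{1,(1.06-13z)_+\}$, which bounds it by $0.0453$. We must check~\eqref{eq:r} for $0.06/13 \le z \le 0.084$. Its left-hand side is concave in $a$ and nonnegative at $a=0$, so it is enough to take $a=0.9974>\alpha$. For $z \le 0.082$,
\[
b(z) \ge 15z^2-40z^3+43z^4 \quad \text{and} \quad w_a(z) \le 0.00252+0.0754z+1.72z^2 \, .
\]
The second bound follows from the values of $w_a(0)$, $w_a'(0)$, and $w_a(0.082)$, since $w_a'''>0$ on this range. So for $0.06/13 \le z \le 1.06/13$, the left-hand side of~\eqref{eq:r} is at least $z$ times
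\[
-\frac{0.000072}{z}+0.0128+1.11z-17.6z^2+42z^3 \, .
\]
This function is concave on $[0.0046,0.082]$ and positive at both ends. Finally, $\Theta_a$ is increasing on $[1.06/13,\,0.084]$, so it stays nonnegative there.

\medskip
Altogether, $\Phi>0.77$ for $k \ge 7$, and for $k=6$
\[
\Phi > -0.0015+0.6978+0.0383-0.0453 = 0.6893 \, .
\]
In both cases $Z(\delta) \ge \e^{(s+0.0115)n}$ with high probability. Given $\beta$, choose $\delta$ so small that $(k+1)\delta^{\beta}<1$. With high probability $G$ has at most $n$ clauses, and then the matchings that miss more than $\beta n$ clauses contribute at most $1$ to $Z(\delta)$. If $\beta$ is small, the other matchings have at most $\e^{0.0005n}$ possible sets of unmatched clauses. Removing the most common such set gives $G_0$. It has at least $0.997n$ clauses, so the bound on $\rgen(G_0)$ follows from~\eqref{eq:first}.
\end{proof}

\section{Most of a random set is free}
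\label{sec:growth}

The argument of Proposition~\ref{prop:regular} finds a free set somewhere. We need one where the new clauses fall. To this end we show that the variables in a small set of qubits already distinguish a great many product solutions.

\subsection{Two first moment bounds}

\begin{lemma}
\label{lem:sparse}
There is a $\beta_0>0$ such that the following hold with high probability.
\begin{itemize}
\item[(a)] Every set $S$ of at most $0.8n$ qubits contains at most $0.99|S|$ clauses of $G$.
\item[(b)] Let $T$ be a set of at most $0.2n$ qubits, and let $\calE$ be a set of clauses that includes all but at most $2\beta_0 n$ of those meeting $T$. Then $\calE$ has at most $\e^{0.008n}$ coverings by qubits of $T$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on the number of clauses, which we may assume lies between $0.997n$ and $n$.

For (a), the expected number of violating sets of size $un$ is at most ${n \choose un}{n \choose j} u^{6j}$, where $j=\lceil 0.99un \rceil$. For small $u$ this is at most $(\e^2 u^{3.94})^{un}$, and these terms sum to $o(1)$. For the remaining $u$, its exponential rate is $h(u)+h(0.99u)+5.94\,u \ln u$, where $h$ is the entropy function. This is negative on $(0,0.8]$.

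For (b), if a clause of $\calE$ has exactly one qubit in $T$, remove the clause from $\calE$ and the qubit from $T$. This preserves both the hypothesis and the number of coverings. So we may assume that every clause of $\calE$ meets $T$ at least twice.

We now count all choices of $T$, $\calE$, and a covering $M$, where $|\calE|=jn$ and $|T|=(i+j)n$. There are at most $(\e/j)^{jn} n^{jn} (\e/i)^{in}$ of them. A clause of $\calE$ contains $M(e)$ and another qubit of $T$ with probability at most $k(k-1)(i+j)/n$. Apart from the exceptions, the other clauses must avoid $T$. Up to a term that vanishes with $\beta_0$, the exponential rate of the expectation is therefore at most
\[
j \ln \frac{\e k(k-1)(i+j)}{j}+i \ln \frac{\e}{i}-k(i+j)(0.997-j) \, .
\]
Using $j \ln (1+i/j) \le i$ and maximizing over $i$, this is at most
\[
j \ln (\e k(k-1))-kj(0.997-j)+\e^{1-k(0.997-j)} \, .
\]
This is convex in $j$, less than $0.007$ at $j=0$, and negative at $j=0.2$. Markov's inequality completes the proof.
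\end{proof}

\subsection{Reading a covering from a few qubits}

In the rest of this section, $G_0$ is given by Lemma~\ref{lem:count} for some $\beta \le \beta_0$. The ring $\calR$, configurations, and free sets all refer to $G_0$.

Given a configuration, the \emph{children} of $M(e)$ are the other qubits of $e$. Unused qubits have no children. Let $S_j(B)$ be the set of qubits reachable from $B$ by at most $j$ steps from parent to child. We write $\ord$ for the order of vanishing in $\xi$.

\begin{lemma}
\label{lem:order}
Let $\sigma$ and $\sigma'$ be configurations. Define $S_j(v)$ using $\sigma$, and let $\Delta(v)$ be the least $j$ such that $\sigma$ and $\sigma'$ differ on $S_j(v)$, or $\infty$ if there is none. Then $\ord (t_v(\sigma)-t_v(\sigma'))=\Delta(v)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:lift} and induction on $j$, if $\Delta(v)>j$ then $t_v(\sigma) \equiv t_v(\sigma') \pmod{\xi^{j+1}}$. For finite $\Delta(v)$, let $c_v$ be the coefficient of $\xi^{\Delta(v)}$ in the difference. We show by induction on $\Delta(v)$ that $c_v$ is a nonzero polynomial over $\Q$ in the coefficients of those $g_{e'}$ with $\Delta(M(e')) \le \Delta(v)$. This is clear if $\Delta(v)=0$.

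Otherwise, $v$ covers the same clause $e$ in both configurations. By~\eqref{eq:lift},
\[
c_v=\Gamma_e(\sigma')-\Gamma_e(\sigma) \ \text{ if } \Delta(v)=1 \, , \qquad
c_v=-\sum_w c_w \frac{\partial \Gamma_e}{\partial t_w}(\sigma) \ \text{ if } \Delta(v) \ge 2 \, ,
\]
where $w$ ranges over the children with $\Delta(w)=\Delta(v)-1$. These $c_w$ do not involve $g_e$. Pick one such child $w$, and specialize $g_e$ so that $\Gamma_e=1/(t_w-a_e)$. In either case $c_v$ becomes nonzero. So it is a nonzero polynomial, and by algebraic independence its value is nonzero.
\end{proof}

\begin{lemma}
\label{lem:interp}
Suppose that a set of power series meets at most $N$ classes modulo $\xi^{L+1}$. For each class there is a polynomial over $\C((\xi))$, of degree at most $N(LN+1)^L$, whose values are $1+O(\xi)$ on that class and $O(\xi)$ on the others.
\end{lemma}

\begin{proof}
Let $\theta$ represent the given class. For a representative $\theta'$ of another class, call $\ord(\theta-\theta') \in \{0,\ldots,L\}$ its level. Let $n_j=(LN+1)^{L-j}$, and take
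\[
P(t)=\prod_{\theta'} \left( \frac{t-\theta'}{\theta-\theta'} \right)^{n_{{\rm level}(\theta')}} .
\]
On the class of $\theta$, each factor is $1+O(\xi)$. On the class of some $\theta'$ of level $j$, the factor for $\theta'$ has order at least $n_j$, and the other factors of level at most $j$ have nonnegative order. The factors of higher level have total order at least $-LNn_{j+1}>-n_j$.
\end{proof}

For subspaces $X$ and $Y$ of $\calR$, let $XY$ be the span of their products. Given $J$, let $Q_v \subseteq \calR$ be the span of $1,t_v,\ldots,t_v^J$.

\begin{lemma}
\label{lem:generate}
There is a constant $C_0$ with the following property. For each small $\eta>0$ there is a $J$, independent of $\beta$ and $n$, with $\ln (J+1) \le \eta^{-C_0}$, such that the following holds with probability at least $0.97$ for large $n$. There is a set of at most $\eta n/2$ \emph{heavy} qubits such that, for every set $B$ of at least $\eta n/4$ other qubits,
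\[
\dim \prod_{v \in B} Q_v \ge \e^{(s+0.0025)n} \, .
\]
\end{lemma}

\begin{proof}
Set
\[
L=\left\lceil \frac{\ln (4/\eta)}{\ln 1.005} \right\rceil+\left\lceil \frac{1}{\beta_0} \right\rceil+1 \, , \qquad
\Lambda=\left\lceil \frac{100\,k^{2L+2}}{\eta} \right\rceil , \qquad J_0=\lceil \e^{800/\eta} \rceil \, .
\]
Call $v$ heavy if more than $\Lambda$ clauses of $G$ contain a qubit within distance $L$ of $v$. The expected number of such clauses is at most $k^{2L+2}$. So with probability at least $0.98$, at most $\eta n/2$ qubits are heavy. We also assume the conclusions of Lemmas~\ref{lem:count} and~\ref{lem:sparse}.

Consider the configurations whose unused qubits have values in $\{1,\ldots,J_0\}$. If $v$ is not heavy, then by Lemma~\ref{lem:order} the series $t_v(\sigma)$ lie in at most $N=(\Lambda+J_0)^{k\Lambda+1}$ classes modulo $\xi^{L+1}$. Let $J=N(LN+1)^L$. Since $L=O(\log 1/\eta)$, the quantity $\ln (J+1)$ is bounded by a power of $1/\eta$.

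Define the \emph{signature} of $\sigma$ as the list of $t_v(\sigma) \bmod \xi^{L+1}$ for $v \in B$. Choose one configuration with each signature. Multiplying the polynomials of Lemma~\ref{lem:interp} over $v \in B$ gives an evaluation matrix which is the identity modulo $\xi$. So the dimension in question is at least the number of signatures. By Lemma~\ref{lem:order}, two configurations with the same signature agree on $S_L(B)$.

Suppose first that for some covering, $S_L(B)$ contains more than $0.005|B|$ unused qubits. Varying their values gives at least $J_0^{\eta n/800} \ge \e^n$ signatures, and we are done.

Otherwise, fix any covering $M$ and write $S_j=S_j(B)$. For $j<L$, at least $0.995|S_j|$ qubits of $S_j$ cover a clause, and these clauses lie inside $S_{j+1}$. By Lemma~\ref{lem:sparse}(a), either $|S_{j+1}|>0.8n$ or $|S_{j+1}| \ge 1.005|S_j|$. By the choice of $L$, there is a $j \le L$ with $|S_j|>0.8n$ and $|S_j \setminus S_{j-1}| \le \beta_0 n$.

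Let $T$ be the complement of $S_j$, and let $\calE=M^{-1}(T)$. A clause of $G$ that meets $T$ but is not in $\calE$ is either missing from $G_0$ or covered by a qubit of $S_j \setminus S_{j-1}$. So by Lemma~\ref{lem:sparse}(b), at most $\e^{0.008n}$ coverings agree with $M$ on $S_j$. Hence there are at least $\e^{(s+0.0105-0.008)n}$ signatures.
\end{proof}

\subsection{A Pl\"unnecke inequality}

Call $v$ \emph{stagnant} for a subspace $X$ if $\dim XQ_v \le \eta^{-1} \dim X$. The next proof is Petridis's argument for sumsets~\cite{petridis}, applied to subspaces as in~\cite{lecouvey} and averaged over $v$.

\begin{lemma}
\label{lem:stagnant}
Let $\eta$ be small and $n$ large, and assume the conclusion of Lemma~\ref{lem:generate}. If $0<\dim X \le \e^{(s+0.001)n}$, then at most $\eta n$ qubits are stagnant for $X$.
\end{lemma}

\begin{proof}
If not, there is a set $B$ of $\lceil \eta n/2 \rceil$ stagnant qubits, none of them heavy. Choose a nonzero subspace $X' \subseteq X$ minimizing the ratio $\sum_{v \in B} \dim X'Q_v/\dim X'$, and call the minimum $\kappa$. Then $\kappa \le |B|/\eta$. Define
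\[
\Psi(Y)=\sum_{v \in B} \dim YQ_v-\kappa \dim Y \, .
\]
This function is submodular, since $(Y+Y')Q_v=YQ_v+Y'Q_v$ and $(Y \cap Y')Q_v \subseteq YQ_v \cap Y'Q_v$. It is zero on $X'$ and nonnegative on subspaces of $X'$. Since $\calR$ is a domain, it is unchanged when $Y$ is multiplied by a nonzero $c \in \calR$. Therefore
\[
\Psi(Y+cX') \le \Psi(Y)+\Psi(cX')-\Psi(Y \cap cX') \le \Psi(Y) \, .
\]
By induction, $\Psi(QX') \le 0$ for every finite-dimensional subspace $Q$. Thus for every nonzero $Q$, at least half of the $v \in B$ satisfy $\dim QX'Q_v \le (2/\eta) \dim QX'$.

Choosing such qubits one at a time, we find $B' \subseteq B$ of size $\lceil |B|/2 \rceil$ with
\[
\dim \prod_{v \in B'} Q_v \le \dim \Big( X' \prod_{v \in B'} Q_v \Big) \le (2/\eta)^{|B'|} \dim X \le \e^{(s+0.002)n} \, ,
\]
provided that $\eta$ is small. This contradicts Lemma~\ref{lem:generate}.
\end{proof}

\begin{lemma}
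\label{lem:most}
Let $\eta$ be small, let $\epsilon=\eta^{C_0+1}$, and assume the conclusions of Lemmas~\ref{lem:count} and~\ref{lem:generate}. Choose between $\epsilon n/2$ and $2\epsilon n$ independent random $k$-sets, and list their elements, with repetitions, as $u_1,\ldots,u_q$. With high probability, some set that is free in $G_0$ contains $u_i$ for all but at most $\eta^{1/3} q$ indices $i$.
\end{lemma}

\begin{proof}
List each $k$-set in random order. For $U \subseteq [q]$, let $X_U=\calA_{\vec 1} \prod_{i \in U} Q_{u_i}$. Since $q \ln (J+1) \le 2k\eta n$, Lemma~\ref{lem:stagnant} applies to all these spaces. Let $r=\lceil \eta^{1/3}q \rceil$, and note that ${q \choose r} \le (\e\eta^{-1/3})^r$.

Fix $R \subseteq [q]$ of size $r$. Start from $X_{[q] \setminus R}$, and multiply by the $Q_{u_i}$ for $i \in R$ one at a time. Given the previous steps, each $u_i$ is stagnant for the current space with probability at most $2\eta$. So the probability that, for some $R$, at least half of the steps are stagnant is at most
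\[
(\e\eta^{-1/3})^r \, 2^r (2\eta)^{r/2} = o(1) \, .
\]
Thus with high probability, every $R$ of size $r$ satisfies
\[
\dim X_{[q]} \ge \eta^{-r/2} \dim X_{[q] \setminus R} > {q \choose r} \dim X_{[q] \setminus R} \, .
\]
In particular, $X_{[q]}$ is not the sum of the spaces $X_{[q] \setminus R}$. But by Lemma~\ref{lem:span}, it is the sum of the spaces $X_{\{i \,\mid\, u_i \in W\}}$ over all free $W$. Hence some free $W$ misses fewer than $r$ indices.
\end{proof}

\section{Removing the exceptions}
\label{sec:exceptions}

We can now add $\epsilon n$ random clauses at the cost of discarding a much smaller number. In this section we show that discarding so few cannot postpone unsatisfiability for long. Deletion estimates and the concentration of a last satisfiable time also appear in the recent work on the classical $k$-SAT threshold~\cite{openai1,openai2}; see also~\cite{carenini}. We borrow that outline, but we measure time in requests for free qubits rather than in clauses.

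A \emph{system} is a collection of items of three kinds: clauses, \emph{requests}, which are sets of $k-1$ or $k$ qubits, and \emph{pins}, which are single qubits. It is \emph{feasible} if we can choose $k-2$ qubits from each request so that the chosen sets and the pins are pairwise disjoint, and their union is free in the hypergraph of clauses. It is \emph{$\rho$-feasible} if it becomes feasible when we discard all the items that meet some set of at most $\rho$ qubits.

Removing items preserves $\rho$-feasibility. So do the following operations, the first by Lemma~\ref{lem:absorb}:
\begin{itemize}
\item[(i)] replacing a request $A$ with a clause or request on a $k$-set that contains $A$;
\item[(ii)] replacing pins on at least $k-2$ qubits of a $(k-1)$-set $A$ with the request $A$;
\item[(iii)] adding a pin at a qubit that lies in no item.
\end{itemize}

Our random system starts with the clauses of $G$. Requests on uniformly random $k$-sets then arrive as a Poisson process of rate $1$, up to a time $T \le n$. For a system $F$ that grows over time, let $H_\rho(F)$ be the supremum of the times in $[0,T]$ at which it is $\rho$-feasible, or $0$ if there are none. The \emph{cost} of an extra item is the amount by which $H_\rho$ drops if we add that item at time $0$. We write $F^v$ for $F$ without the items that contain $v$.

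For the induction we need a slightly larger class. A \emph{$(j,\ell)$-system} consists of the items of the random system that lie inside a fixed set $V$ of at least $n/2+j$ qubits, together with a fixed list of requests and pins. The items on this list are present from time $0$, and involve at most $\ell$ qubits, all in $V$. In what follows $n$ is large, and constants depend only on $j$ and $k$. In particular, they do not depend on $\rho$ or $T$.

\begin{lemma}
\label{lem:cost}
Let $j \ge 0$ be an integer, and for $x>0$ write
\[
E_j(x)=x^{-j/(2k)}+(\ell+1)\,x^{-1/(2k)}/n \, .
\]
\begin{itemize}
\item[(a)] In a $(j,\ell)$-system, a request on a uniformly random $(k-1)$-subset of $V$ costs more than $x$ with probability $O(E_j(x))$.
\item[(b)] In a $(j+1,\ell)$-system $F$, if $v \in V$ is not involved in the fixed list, then
\[
\Pr \big[ H_\rho(F^v)-H_\rho(F+\text{\rm pin at } v)>x \big]=O(E_j(x)) \, .
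\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is trivial for $j=0$. We show that (a) implies (b), and that (b) implies (a) for $j+1$.

Assume (a). The number $d$ of items containing $v$ is Poisson with mean at most $2k$. Removing $v$ from these items leaves independent, uniformly random $(k-1)$-subsets $A_1,\ldots,A_d$ of $V \setminus v$, which are independent of $F^v$. Treat them as requests present from time $0$. By (iii) and then (i),
\[
H_\rho(F+\text{pin at } v) \ge H_\rho(F^v+A_1+\cdots+A_d) \, .
\]
So if the event in (b) occurs, some $A_i$ costs more than $x/d$ when added to $F^v+A_1+\cdots+A_{i-1}$. Given $d$ and $A_1,\ldots,A_{i-1}$, the latter is a $(j,\ell+kd)$-system on $V \setminus v$. We apply (a), sum over $i$, and average over $d$, whose moments are bounded. This gives (b).

Now assume (b), and consider a $(j+1,\ell)$-system. Let $\pi_x$ be the fraction of the qubits in $V$ at which a pin costs more than $x$. Since $H_\rho(F) \le H_\rho(F^v)$, for $x \ge 1$ part (b) gives
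\begin{equation}
\label{eq:mean}
\Exp \pi_x=O\big( x^{-j/(2k)}+(\ell+1)/n \big) \, .
\end{equation}
We also claim that for $1 \le x \le n$ and some constant $c>0$,
\begin{equation}
\label{eq:tail}
\Pr \big[ \pi_x \ge x^{-1/(2k)} \big] \le \e^{-c\sqrt{x}} \, .
\end{equation}
Call a qubit \emph{blocked} at a given time if the current system, with a pin added there, is not $\rho$-feasible. A request consisting entirely of blocked qubits destroys $\rho$-feasibility. For otherwise it would be either served or discarded, and either way a pin on one of its qubits could take its place.

Let $\tau$ be the first time at which at least a fraction $x^{-1/(2k)}$ of $V$ is blocked. This is a stopping time, after which requests consisting of blocked qubits arrive at rate $\Omega(x^{-1/2})$. If $\pi_x \ge x^{-1/(2k)}$, then $\tau \le H_\rho-x$, so no such request arrives during $(\tau,\tau+x)$. This proves~\eqref{eq:tail}.

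To prove (a) for $j+1$ we may assume $k \le x \le n$. Let $w_1,\ldots,w_{k-1}$ be the qubits of the random request, in random order. Try to add a pin at each in turn, and reject it if it costs more than $x/k$ given the pins accepted so far. If at most one is rejected, then by (ii) the request costs at most $x$.

Otherwise there are $i<i'$ and sets $U \subseteq [i-1]$ and $U' \subseteq [i'-1]$ such that two events occur. The pin at $w_i$ costs more than $x/k$ given the pins indexed by $U$, and the pin at $w_{i'}$ costs more than $x/k$ given those indexed by $U'$. Fix one of the boundedly many choices of $i,i',U,U'$. Conditional on the locations of these pins, both systems are $(j+1,\ell+k)$-systems.

By~\eqref{eq:mean}, the first event has probability $O(x^{-j/(2k)}+(\ell+1)/n)$. Given $F$ and $w_1,\ldots,w_{i'-1}$, the second has probability at most $2\pi_{x/k}$, where $\pi_{x/k}$ refers to the system with the pins indexed by $U'$. By~\eqref{eq:tail}, the probability of both is at most
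\[
O\big( x^{-1/(2k)} \big) \big( x^{-j/(2k)}+(\ell+1)/n \big)+\e^{-c\sqrt{x/k}} = O(E_{j+1}(x)) \, . \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:boost}
For each integer $\gamma \ge 3$ there is a constant $C_\gamma$, independent of $T \le n$, such that the random system satisfies
\[
\Exp [H_r-H_0] \le C_\gamma\, n\,(r/n)^{1-1/\gamma}+o(n) \quad \text{for all integers } 0 \le r \le n \, .
\]
Moreover, $\Var H_0=o(n^2)$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:cost} with $j=2k\gamma$ and $\ell=0$. Suppose that $H_{\rho+1}-H_\rho>x$. At some time greater than $H_\rho+x$, the system is $(\rho+1)$-feasible but not $\rho$-feasible. The set that witnesses this has exactly $\rho+1$ qubits, and each of them satisfies $H_\rho(F^v)-H_\rho(F)>x$. By Markov's inequality and Lemma~\ref{lem:cost}(b),
\[
\Pr [H_{\rho+1}-H_\rho>x]=O \left( \frac{n x^{-\gamma}+x^{-1/(2k)}}{\rho+1} \right) .
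\]
Bounding the probability by $1$ for $x \le (n/(\rho+1))^{1/\gamma}$, and integrating up to $x=n$, we get
\[
\Exp [H_{\rho+1}-H_\rho]=O \left( \Big( \frac{n}{\rho+1} \Big)^{1/\gamma}+\frac{n^{1-1/(2k)}}{\rho+1} \right) .
\]
Summing over $\rho<r$ proves the first claim.

For the second, we use the Poincar\'e inequality for Poisson processes~\cite{last}. It bounds the variance by the total intensity, here at most $2n$, times the mean squared change caused by one additional random item. By (i), this change is at most the cost of a random request of size $k-1$. By Lemma~\ref{lem:cost}(a), that cost has second moment $O(n^{1-1/(2k)})$.
\end{proof}

\section{Lower bound on the critical density}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta=1/(3C_0+3)$, and fix an integer $\gamma \ge 3$ such that $(1+\theta)(1-1/\gamma)>1$. For a small $\eta$, set
\[
\epsilon=\eta^{C_0+1} \, , \qquad \beta=\epsilon^2 \, , \qquad T=\epsilon n \, ,
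\]
so that $\eta^{1/3}=\epsilon^\theta$. Apply Lemma~\ref{lem:most} to the requests that arrive by time $T$, obtaining a set $W$ that is free in $G_0$. Form a set of qubits consisting of
\begin{itemize}
\item one qubit from each of the at most $\epsilon^2 n$ clauses of $G$ missing from $G_0$,
\item the qubits that lie in two or more requests, of which there are at most $k^2\epsilon^2 n$ with high probability, and
\item the at most $2k\epsilon^{1+\theta} n$ qubits that lie in a request but not in $W$.
\end{itemize}
Discard the items that meet this set. The remaining clauses belong to $G_0$, and the remaining requests are disjoint subsets of $W$, so what is left is feasible. Thus $H_r=T$ with probability at least $0.9$, where $r=\lceil 2k^2 \epsilon^{1+\theta} n \rceil$.

By Lemma~\ref{lem:boost} and the choice of $\gamma$, if $\eta$ is a small enough constant then
\[
\Exp H_0 \ge 0.9\,\epsilon n-C_\gamma \big( 2k^2\epsilon^{1+\theta} \big)^{1-1/\gamma} n-o(n) \ge 0.8\,\epsilon n \, .
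\]
Since $\Var H_0=o(n^2)$, with high probability the system is feasible at time $\epsilon n/2$. By (i), it stays feasible when we replace each request with a clause on the same $k$-set. The result is a satisfiable random hypergraph whose number of clauses is Poisson with mean $(\alpha_k^*+\epsilon/2)n$.

Removing clauses preserves satisfiability, so the first statement holds with $\epsilon_k=\epsilon/2$. The second follows because, with high probability, there are no satisfying product states above $\alpha_k^*$~\cite{llmss,lee}.
\end{proof}

\section{Open questions}
\label{sec:open}

Three problems seem natural.
\begin{itemize}

\item Is there an entangled phase for $k=5$? Proposition~\ref{prop:regular} shows that our mechanism operates on regular hypergraphs. With Poisson degrees, however, even the expected number of coverings at $\alpha_5^*$ is below the bound~\eqref{eq:first}. A proof along our lines would need a much better upper bound on $\dim \calA_{\vec 1}$.

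\item Is the redundancy of the product solutions necessary for an entangled phase? If qubit $v$ lies in $d_v$ clauses, the canonical bundle of the variety of product solutions has degree $d_v-2$ in $t_v$. One expects $\dim \calA_{\vec d}$ to stop growing exponentially at about half of this degree, which exceeds $1$ when $d_v>4$. This suggests, but does not prove, that the mechanism is absent for $k \le 4$.

\item How wide is the entangled phase for $k=6$? Our proof gives a very small $\epsilon_6$, and we have no reason to think that it is close to the truth.

\end{itemize}

\end{document}
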